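\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\cN}{\mathcal N}
\newcommand{\cM}{\mathcal M}
\newcommand{\cK}{\mathcal K}
\newcommand{\cD}{\mathcal D}
\newcommand{\cL}{\mathcal L}
\newcommand{\cC}{\mathcal C}
\newcommand{\cS}{\mathcal S}
\newcommand{\cR}{\mathcal R}
\newcommand{\cF}{\mathcal F}
\newcommand{\cG}{\mathcal G}
\newcommand{\qed}{\hfill$\blacksquare$}

\begin{document}

\title{On Adaptive Sampling of Diffused Graph Signals with Sparse Inputs on Arbitrary Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A diffused graph signal is the output of a graph filter driven by a few unknown sources. Existing guarantees for recovering the sources from a subset of the vertices fix that subset in advance, and they depend on incoherence parameters that can be very large on sparse networks. We show that, with sequential sampling, locating the sources costs little more than detecting them. Consider any graph with $n$ vertices and degrees at most $d$, and any filter of order $t\le\infty$ with no missing terms. The optimal number of exact samples for at most $k$ sources lies between the distance-$t$ domination number $\gamma_t$ and $\gamma_t+2dk\lceil\log_d(n/k)\rceil$. This holds for all diffusion strengths outside a discrete set and, on each support, for almost all amplitudes. For heat diffusion on a connected graph, $\gamma_t=1$. The second term has the optimal order on a family of trees, on which every nonadaptive design needs $\Omega(n)$ samples. The general decoder is an exhaustive search. For multi-step binary diffusion and heat diffusion with integer weights and nonnegative integer inputs, we give a polynomial-time algorithm that works for most strengths from high-precision samples. For steady-state diffusion with nonnegative inputs, such as PageRank, we remove all genericity assumptions. For that model we also give a polynomial-time algorithm that tolerates bounded noise, at a cost that depends on the damping.
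\end{abstract}

\begin{IEEEkeywords}
Graph signal processing, adaptive sampling, source localization, compressed sensing, sparse signal.
\end{IEEEkeywords}

\section{Introduction}

\IEEEPARstart{M}{easuring} a signal at every vertex of a large network is rarely possible, so sampling is a basic problem of graph signal processing. For band-limited signals there is a theory that applies to all graphs: with a suitable sampling distribution, the number of samples is the bandwidth times a logarithm \cite{puy}.

Rumors, opinions and heat follow a different model. They start at a few vertices and spread along the edges, so the signal is $x=H\alpha$, where $H$ is a graph filter and $\alpha$ is sparse with unknown support \cite{ramirez}. Recovery of $\alpha$ has been analyzed when the whole output is observed \cite{bodmann,morgenstern}, and space-time sampling has been analyzed for spectrally sparse signals \cite{huang}. Lai, Chai and Xu \cite{lai} studied one snapshot observed at random vertices. Following the RIPless theory of compressed sensing \cite{ripless}, they bounded the number of samples for $\ell_1$ minimization by about $\mu^2\kappa k\log n$, where $\mu$ measures incoherence and $\kappa$ is a sparse condition number. They treated the binary model $H=I+\delta A$ on Erd\H os--R\'enyi (ER) and small-world networks, and proposed a variable-density strategy. They asked how the number of samples depends on the network, and which strategies improve on uniform sampling.

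All of these designs are chosen before any value is seen. In adaptive compressed sensing with a constrained set of measurements, the gain from adaptivity is known to be limited for Fourier and restricted-isometry ensembles \cite{davenport}. On graphs, adaptive search has been studied with queries that return a distance or arrival time \cite{spinelli,odor}, a direction \cite{eks}, or a reachability bit \cite{tao}. These works locate one target, and with direction queries even two targets can require linearly many queries \cite{deligkas}. A sample of a diffused signal is a different kind of answer, namely one real number in which all the sources are superposed. Three questions arise.
\begin{itemize}
\item Is there a sampling theorem for diffused sparse signals that holds on every network, without incoherence?
\item Which property of the network determines the number of samples?
\item Can a fixed sampling distribution attain this number, and can an efficient algorithm attain it?
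\end{itemize}
We obtain the following answers for $k$ sources on a graph with $n$ vertices and degrees at most $d$.
\begin{itemize}
\item \textbf{A sampling law for every network.} For a filter of order $t$ with nonzero coefficients, generic strength and generic amplitudes, the optimal number of exact adaptive samples equals the distance-$t$ domination number up to an additive $2dk\lceil\log_d(n/k)\rceil$ (Theorem~\ref{thm:main}). To our knowledge, no bound of order $k\log n$ was known for one snapshot of heat diffusion on all connected graphs of bounded degree.
\item \textbf{Optimality and the need for adaptivity.} The additive term has the right order in $d$, $k$ and $n$ on a family of trees (Theorem~\ref{thm:lower}). On these trees, and for heat diffusion on sparse ER networks, every nonadaptive design needs $\Omega(n)$ samples. For steady-state diffusion with $k>d$, this is so on every connected graph (Theorem~\ref{thm:steady}).
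\item \textbf{Efficient strategies.} For the multi-step binary and heat models with integer weights and nonnegative integer inputs, a dominating set and $O(dk\log n)$ further high-precision samples give recovery in polynomial time, for most strengths (Theorem~\ref{thm:poly}). For steady-state diffusion with nonnegative inputs no genericity is needed (Theorem~\ref{thm:steady}), and a polynomial-time strategy tolerates bounded noise, with losses that depend on the damping (Theorem~\ref{thm:noise}).
\end{itemize}

\textbf{Notations.} $e_s$ is the $s$-th standard basis vector. $H_{\cM}$ consists of the rows of $H$ in $\cM$, and $H_{\cM,\cS}$ of its columns in $\cS$. $\|X\|_\infty$ is the largest absolute row sum. $\dist$ counts the edges of a shortest path, and $N[v]$ consists of $v$ and its neighbors.

\section{Problem Formulation}

\subsection{Network and Diffusion Model}

Let $\cG=(\cN,\mathcal E)$ be a simple undirected graph with $n$ vertices and degrees at most $d$, where $d\ge2$. A \emph{shift} is a real matrix $A$ with $a_{ij}>0$ for adjacent $i,j$ and $a_{ij}=0$ for all other $i\ne j$. Its diagonal is arbitrary. Weighted adjacency matrices, random walk matrices and the negative Laplacian $-L$ are shifts. Every shift satisfies
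\begin{equation}\label{eq:walk}
[A^l]_{vs}=0\ \text{ if } l<\dist(v,s),\quad [A^l]_{vs}>0\ \text{ if } l=\dist(v,s).
\end{equation}
The signal is
\begin{equation}\label{eq:model}
x=H\alpha,\qquad H=h(\delta A),\qquad h(z)=\sum_{l=0}^{t}h_lz^l .
\end{equation}
Here $1\le t\le\infty$, and $\alpha\in\mathbb R^n$ has support $\cK$ with $|\cK|\le k$, where $1\le k<n$. The elements of $\cK$ are the \emph{sources}. The strength $\delta$ lies in $(0,\delta_0)$, where $\delta_0\le\infty$ is such that the series $h(zA)$ converges for $|z|<\delta_0$. Examples are the $t$-step binary model $(I+\delta A)^t$, the heat kernel $e^{-\delta L}$ and the resolvent $(I-\delta A)^{-1}$.

\subsection{Problem Formulation}

The graph, $H$ and $k$ are known. Sampling a vertex $v$ reveals $x_v$. An \emph{adaptive strategy} chooses each vertex as a function of the earlier values, and finally outputs an estimate of $\alpha$. Let $m^\star$ be the least $m$ such that some deterministic adaptive strategy takes at most $m$ samples and outputs $\alpha$, for every support with $|\cK|\le k$ and Lebesgue-almost every $\alpha\in\mathbb R^{\cK}$. The zero input is included.

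A \emph{nonadaptive design} is a random set $\cM\subseteq\cN$ whose law does not depend on $\alpha$, together with an arbitrary decoder. This covers uniform, variable-density and deterministic sampling. The design is \emph{reliable} if it succeeds with probability at least $3/4$, for every such support and almost all positive amplitudes.

\section{Main Result}

\begin{definition}[Domination]
A set $\cD\subseteq\cN$ is $t$-dominating if every vertex is joined to $\cD$ by a path with at most $t$ edges. The least size of such a set is $\gamma_t$. In particular, $\gamma_\infty=1$ on a connected graph.
\end{definition}

\begin{definition}[Regular Strength]
The strength $\delta$ is regular if every minor of $h(zA)$ that vanishes at $z=\delta$ vanishes identically.
\end{definition}

There are finitely many minors and each is analytic. Hence the irregular strengths have no accumulation point in $[0,\delta_0)$, and they are finite in number if $t<\infty$. For $e^{-\delta L}$ with symmetric rational $L$, every minor has the form $\sum_jc_je^{\lambda_jz}$ with algebraic $c_j$ and distinct algebraic $\lambda_j$. By the Lindemann--Weierstrass theorem, every rational $\delta>0$ is then regular.

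\begin{assumption}\label{ass:filter}
All coefficients $h_l$ with $l\le t$ are nonzero, and $\delta$ is regular.
\end{assumption}

\begin{theorem}\label{thm:main}
For every graph and every shift, under Assumption~\ref{ass:filter},
\begin{equation}\label{eq:law}
\gamma_t\le m^\star\le\gamma_t+2dk\lceil\log_d(n/k)\rceil .
\end{equation}
More precisely, given any $t$-dominating set $\cD$, one strategy takes at most $|\cD|+2dk\lceil\log_d(n/k)\rceil$ samples in at most $2\lceil\log_d(n/k)\rceil$ batches. On each support of size at most $k$, it recovers every input outside a finite union of proper subspaces.
\end{theorem}

Section~\ref{sec:main} contains the proof.

\begin{remark}
The number $\gamma_t$ is the cost of deciding whether any source is present. The remaining term involves neither the filter nor the diffusion time, and the network enters it only through $n$ and $d$. The sources may be adjacent and may have either sign. The decoder, however, uses exact arithmetic and enumerates supports. The bound is also uninformative on dense graphs, where incoherence bounds such as those of \cite{lai} remain the relevant ones.
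\end{remark}

Call two vertices $u,v$ \emph{twins} if the permutation matrix that exchanges them commutes with $H$. Then $H(e_u-e_v)$ changes sign under this exchange, so it vanishes outside $\{u,v\}$.

\begin{remark}
Neither genericity condition can be dropped from Theorem~\ref{thm:main}. If there are $p$ disjoint pairs of twins, then $p$ samples are needed to distinguish the zero input from all the inputs $e_u-e_v$. If $A$ is an unweighted adjacency matrix and $N[u]=N[v]$, then $I+\delta A$ has two equal columns at $\delta=1$.
\end{remark}

\begin{theorem}\label{thm:lower}
(a) If there are $p$ disjoint pairs of twins, every reliable nonadaptive design has $\mathbb E|\cM|\ge p/2$, even for $k=1$.

(b) For all $d\ge3$, $k\ge1$ and $j\ge1$, there is a tree with degrees at most $d$ and $k(d-1)^j\le n\le2k(d-1)^j$ with the following property. If $H$ commutes with the automorphisms of the tree, then $m^\star\ge(d-2)kj$, even for positive amplitudes. Moreover, every reliable nonadaptive design has $\mathbb E|\cM|\ge n/12$.
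\end{theorem}

\emph{Proof:} (a) The inputs $ce_u$ and $ce_v$ give the same data unless $\cM$ meets $\{u,v\}$. Their success probabilities therefore sum to at most $1+\mathbb P(\cM\cap\{u,v\}\ne\emptyset)$. So each pair is met with probability at least $1/2$.

(b) Attach a complete $(d-1)$-ary tree of height $j$, called a branch, to each vertex of a path on $k$ vertices. Sibling leaves provide at least $k(d-1)^j/3\ge n/6$ disjoint pairs of twins, so (a) gives the last claim.

Now fix a strategy, and place one source at a leaf of each branch. There are finitely many placements, so we can fix positive amplitudes for which the strategy succeeds on all of them. In each branch an adversary keeps a set $\cF$ of siblings whose subtrees contain no sampled vertex. Initially $\cF$ consists of the children of the root. When a vertex in the subtree of $w\in\cF$ is sampled, $w$ is deleted from $\cF$. When one member remains, it is replaced by its children, or the branch is finished if that member is a leaf.

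The candidates of a branch are the leaves in the subtrees of $\cF$. Any two choices of one candidate per branch are related by an automorphism that fixes all sampled vertices. They therefore give the same data, which the adversary reports. Finishing a branch takes $(d-2)j$ samples. With fewer than $(d-2)kj$ samples, two different inputs remain consistent with the data. \qed

For heat diffusion on these trees at a rational time, Theorems~\ref{thm:main} and~\ref{thm:lower} give $m^\star=\Theta(dk\log_d(n/k))$.

\section{Binary and Heat Diffusion Models}

\subsection{Recovery in Polynomial Time}

For quantized nonnegative inputs, both the exhaustive search and the exact arithmetic can be avoided.

\begin{theorem}\label{thm:poly}
Let $A$ be an integer shift with $\|A\|_\infty\le a$, where $a\ge1$, and let $\tau,\Lambda$ be positive integers. Let $H=(I+\delta A)^\tau$ with $t=\tau$, or $H=e^{\delta\tau A}$ with $t=\infty$. Put $q=\min(t+1,n)$ and fix $\varepsilon\in(0,1)$. There are a set $\mathcal X\subset(0,1]$ of measure at most $\varepsilon$ and an integer
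\[
B\le\operatorname{poly}\big(q,\tau,a,\log\Lambda,\log(1/\varepsilon)\big)
\]
such that the following holds for every $\delta\in(0,1]\setminus\mathcal X$. Given a $t$-dominating set $\cD$, and given $\delta$ and the samples to within $2^{-B}$, a deterministic algorithm recovers every $k$-sparse $\alpha\in\{0,\dots,\Lambda\}^n$ from at most
\[
|\cD|+(d+1)k(1+\log_2n)
\]
samples. Its running time is polynomial in $n$ and $B$.
\end{theorem}

Section~\ref{sec:poly} contains the proof. The greedy set cover algorithm supplies a set with $|\cD|\le(1+\ln n)\gamma_t$. Theorem~\ref{thm:poly} needs many digits per sample, so it is a statement about computational complexity. Noise is treated in Section~\ref{sec:steady}.

\subsection{Erd\H os--R\'enyi Random Network}

\begin{corollary}
Fix $c>1$. Let $\cG$ be the largest component of an ER network with $n$ vertices and connection probability $c/n$, and let $H=e^{-\delta L}$ with rational $\delta>0$. With probability tending to one, $m^\star=O(k\log^2n)$, whereas every reliable nonadaptive design has $\mathbb E|\cM|=\Omega(n)$.
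\end{corollary}

\emph{Proof:} With probability tending to one all degrees are at most $\log n$, so Theorem~\ref{thm:main} gives the first claim. The fraction of vertices that lie in $\cG$ and have a given finite neighborhood converges to the probability that a Poisson$(c)$ branching process has this neighborhood and survives \cite[Ch.~2]{hofstad}. Hence $\Omega(n)$ vertices of $\cG$ have two neighbors of degree one. Two such neighbors are twins, and Theorem~\ref{thm:lower}(a) applies. \qed

\subsection{Small-world Network}

In the small-world model used in \cite{lai} with fixed ring degree, a vertex gains a binomial number of new edges with bounded mean. All degrees are thus $O(\log n)$ with probability tending to one. For heat diffusion at a rational time, Theorem~\ref{thm:main} then gives $m^\star=O(k\log^2n)$ on each connected component, whatever the rewiring probability. For the one-step model $I+\delta A$, the lower bound in \eqref{eq:law} is at least $n/(d+1)$. For $t$ steps and regular $\delta$, the network affects $m^\star$ only through $\gamma_t$, up to an additive $O(k\log^2n)$.

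\section{Sampling Design for Steady-State Diffusion}\label{sec:steady}

We now consider sources that act persistently, so that $x=\alpha+Wx$.

\begin{assumption}\label{ass:steady}
The graph is connected, $W$ is a nonnegative shift with row sums at most $\rho<1$, $H=(I-W)^{-1}$, and $\alpha\ge0$.
\end{assumption}

After diagonal rescaling, this covers personalized PageRank and the Friedkin--Johnsen opinion model $(I+L)^{-1}$ \cite{fj}. All entries of $H$ are positive, $H_{ss}\ge1$, and $\|H\|_\infty\le T\triangleq1/(1-\rho)$.

\begin{theorem}\label{thm:steady}
Under Assumption~\ref{ass:steady}, an adaptive strategy recovers every $k$-sparse input from at most
\[
1+(d+1)k\big(1+4\ln(2en/k)\big)
\]
exact samples. If $k>d$, every reliable nonadaptive design has $\mathbb E|\cM|\ge n/2$.
\end{theorem}

\emph{Proof:} We combine the halving method of exact learning \cite{littlestone,hegedus} with a dimension count. For $|\cS|\le k$, let $\mathcal A_{\cS}$ be the affine space of real vectors that are supported in $\cS$ and match the samples taken so far. Give $\cS$ the weight $2^{\dim\mathcal A_{\cS}}$, or $0$ if the space is empty. The total weight $\Phi$ starts at no more than $(2en/k)^k$, never increases, and is always at least $1$.

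Say that $\cS$ predicts $c$ at $v$ if $[H\beta]_v=c$ for all $\beta\in\mathcal A_{\cS}$. Let $\bar x_v$ be the value predicted by more than half of the weight, or $0$ if there is none. On sampled vertices $\bar x_v=x_v$. Sampling $v$ at least halves the weight of every $\cS$ that does not predict $x_v$. Thus, if $x_v\ne\bar x_v$, it multiplies $\Phi$ by at most $3/4$.

First sample an arbitrary vertex $o$. Then repeat the following step. Compute $\bar\alpha=(I-W)\bar x$. If some $v$ has $\bar\alpha_v\ne0$ and $N[v]$ is not fully sampled, sample $N[v]$. Otherwise output $\bar\alpha$.

If $x=\bar x$ on $N[v]$, then $\alpha_v=\bar\alpha_v\ne0$, and this happens at most once per source. In every other step $\Phi$ is multiplied by at most $3/4$, which happens at most $4k\ln(2en/k)$ times. At termination $\bar\alpha_v=\alpha_v$ whenever $\bar\alpha_v\neq0$, so $\alpha-\bar\alpha\ge0$. Since $[H(\alpha-\bar\alpha)]_o=x_o-\bar x_o=0$ and $H$ is positive, $\bar\alpha=\alpha$.

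For the second claim, take $\alpha$ positive on $N[v]$ and zero elsewhere. For small $c>0$, the input $\alpha+c(I-W)e_v$ is also positive on $N[v]$ and zero elsewhere. The two outputs differ only at $v$. As in Theorem~\ref{thm:lower}(a), $\mathbb P(v\in\cM)\ge1/2$ for every $v$. \qed

The count in Theorem~\ref{thm:steady} does not depend on $\rho$, but its strategy enumerates supports. The next strategy is efficient and allows noise.

\begin{definition}[Covering]
For $0<\sigma\le1$, a set $\cD$ is $\sigma$-covering if $\max_{v\in\cD}H_{vs}\ge\sigma$ for every $s$. The least size of such a set is $\gamma(\sigma)$.
\end{definition}

\begin{theorem}\label{thm:noise}
Under Assumption~\ref{ass:steady}, let the nonzero entries of $\alpha$ lie in $[1,\Lambda]$, and let each sample carry an arbitrary error of size at most $\eta$. Put $Z=n(1+\lfloor\log_2\Lambda\rfloor)$.

(a) Given a $\sigma$-covering set $\cD$ with $\sigma\ge24T^2\eta$, a deterministic algorithm finds $\cK$ exactly, and every amplitude to within $2\eta$, from
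\[
|\cD|+O\big(dTk\log(2k)\log Z\big)
\]
samples. It uses $\operatorname{poly}(n,\log\Lambda)$ arithmetic operations.

(b) If $0<\eta\le1$, every deterministic strategy that always finds $\cK$ takes at least $\gamma(\eta)$ samples on some input.
\end{theorem}

Section~\ref{sec:noise} contains the proof. For bounded $d$ and $T$ and $0<\eta\le1/(24T^2)$, the optimal number of noisy samples therefore lies between $\gamma(\eta)$ and $\gamma(24T^2\eta)+O(k\log(2k)\log Z)$. Without noise, $\cD$ can be a single vertex.

\section{Proof of Theorem \ref{thm:main}}\label{sec:main}

For the lower bound, let $\cM$ be the set sampled on the zero input. If $\cM$ is not $t$-dominating, then \eqref{eq:walk} gives a vertex $s$ with $H_{\cM,s}=0$. The strategy then outputs zero on every input $ce_s$. Hence $m^\star\ge\gamma_t$.

For the upper bound, we first turn the samples into a list of candidate sources whose columns have rank at most $k$. We then choose vertices so that every long list would have larger rank.

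\subsection{The Candidate List}

Let $V(\cM,\cS)$ be the column space of $H_{\cM,\cS}$. Call $\alpha\in\mathbb R^{\cK}$ \emph{generic} if, for all $\cM$ and all $\cS$ with $|\cS|\le k$,
\[
H_{\cM}\alpha\in V(\cM,\cS)\ \Longrightarrow\ V(\cM,\cK)\subseteq V(\cM,\cS).
\]
For each pair $(\cM,\cS)$, the inputs that violate this implication lie in a proper subspace of $\mathbb R^{\cK}$. So all inputs outside finitely many proper subspaces are generic. The condition covers every $\cM$, including sets chosen adaptively. Define
\[
\cL(\cM)\triangleq\{s\in\cN:H_{\cM,s}\in V(\cM,\cK)\}.
\]
A list of this kind is also used in the subspace method of \cite{feng}.

\begin{lemma}[Candidate List]\label{lem:list}
For generic $\alpha$, the list $\cL(\cM)$ can be computed from the samples on $\cM$. It contains $\cK$, it can only shrink as $\cM$ grows, and $H_{\cM,\cL(\cM)}$ has rank at most $k$.
\end{lemma}

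\emph{Proof:} By genericity, $V(\cM,\cK)$ is the intersection of all spaces $V(\cM,\cS)$ with $|\cS|\le k$ that contain the observed vector. The other claims follow from the definition, since a linear relation among columns persists when rows are deleted. \qed

\subsection{Geodesic Cones}\label{sec:cones}

Fix a $t$-dominating set $\cD$. The \emph{level} of $v$ is $\ell(v)=\dist(v,\cD)$, which is finite and at most $t$. The \emph{children} of $v$ are its neighbors of level $\ell(v)+1$. The triangle inequality gives
\begin{equation}\label{eq:tri}
\dist(v,s)\ge\ell(s)-\ell(v).
\end{equation}
The \emph{cone} $\cC(v)$ is the set of vertices $s$ for which equality holds. Equivalently, it is the set reached from $v$ by repeatedly moving to a child. The cones of the vertices of $\cD$ cover $\cN$, and
\begin{equation}\label{eq:cone}
\cC(v)=\{v\}\cup\bigcup_{u\text{ child of }v}\cC(u).
\end{equation}
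The \emph{cells} of a sequence $v_1,v_2,\dots$ are the disjoint sets $\cC(v_i)\setminus\bigcup_{j<i}\cC(v_j)$. A repeated vertex has an empty cell.

\begin{lemma}[Cell Independence]\label{lem:cell}
For any sequence of vertices of $\cM$, the list $\cL(\cM)$ meets at most $k$ cells.
\end{lemma}

\emph{Proof:} Suppose that it meets $k+1$ cells. Let $u_1,\dots,u_{k+1}$ be the corresponding terms of the sequence, in their original order, and choose $s_i\in\cL(\cM)$ in the cell of $u_i$. Then $s_i\in\cC(u_i)$, and $s_j\notin\cC(u_i)$ for $j>i$. Consider the square matrix
\[
X_{ij}(z)=z^{\ell(u_i)-\ell(s_j)}\,[h(zA)]_{u_i,s_j}.
\]
By \eqref{eq:walk} and \eqref{eq:tri}, each entry has a limit as $z\to0$, and this limit is zero unless $s_j\in\cC(u_i)$. The limit matrix is therefore lower triangular. Its $i$-th diagonal entry is $h_l[A^l]_{u_i,s_i}$ with $l=\dist(u_i,s_i)$. This entry is nonzero, because $l\le\ell(s_i)\le t$.

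Hence the minor of $h(zA)$ on the rows $u_i$ and the columns $s_j$ is not identically zero. Since $\delta$ is regular, this minor is nonzero at $\delta$. This contradicts the rank bound of Lemma~\ref{lem:list}. \qed

\subsection{Contraction of the List}

The next lemma splits the list by greedily chosen cones, in the spirit of separator-based search in acyclic graphs \cite{tao}. Lemma~\ref{lem:cell} takes the place of the reachability oracle.

\begin{lemma}[Contraction]\label{lem:contract}
Let $\alpha$ be generic and $\cD\subseteq\cM$, and suppose that $\cL=\cL(\cM)$ has more than $dk$ elements. Two further batches of at most $dk$ samples each reduce the list to at most $|\cL|/d$ elements.
\end{lemma}

\emph{Proof:} Put $\theta=|\cL|/(dk)>1$, and start with $\cR=\cL$. While some vertex $v$ has $|\cC(v)\cap\cR|>\theta$, select such a vertex of maximal level and remove $\cC(v)$ from $\cR$. At most $dk$ vertices are selected, and they form the first batch.

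List the selected vertices in order of selection, followed by the vertices of $\cD$. The cells of this sequence partition $\cN$. By the stopping rule, each cell that belongs to the appended vertices of $\cD$ contains at most $\theta$ elements of $\cL$.

Let $\cL'$ be the list after the first batch. By Lemma~\ref{lem:cell}, it meets at most $k$ cells. For each selected vertex $v$ whose cell meets $\cL'$, sample the children of $v$ and insert them immediately before $v$ in the sequence. These at most $dk$ samples form the second batch.

By \eqref{eq:cone}, the insertion splits the cell of $v$ into the cells of its children and a subset of $\{v\}$. It changes no other cell. Since $v$ had maximal level when it was selected, the cell of each inserted child contains at most $\theta$ elements of $\cL$.

Thus every cell of the new sequence that meets $\cL'$ contains at most $\theta$ elements of $\cL$. The final list is contained in $\cL'$ and meets at most $k$ of these cells, again by Lemma~\ref{lem:cell}. Its size is at most $k\theta=|\cL|/d$. \qed

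\subsection{Recovery of the Amplitudes}

Put $J=\lceil\log_d(n/k)\rceil$ and sample $\cD$. After at most $J-1$ applications of Lemma~\ref{lem:contract}, the list $\cL$ has at most $dk$ elements. Now sample $\cL$ itself. The minor of $h(zA)$ on $\cL\times\cL$ equals $h_0^{|\cL|}\neq0$ at $z=0$, so $H_{\cL,\cL}$ is invertible by regularity. Since $\cK\subseteq\cL$, the equation $x_{\cL}=H_{\cL,\cL}\alpha_{\cL}$ determines $\alpha$.

The strategy uses at most $2J$ batches and at most $|\cD|+2dk(J-1)+dk$ samples. On a nongeneric input it is stopped when this budget is reached. \qed

\section{Proof of Theorem \ref{thm:poly}}\label{sec:poly}

We show that one accurate sample $x_v$ reveals the integers $[A^j\alpha]_v$ for all $j<q$, and we then search the cones. Lattice reduction was used in a similar way for integer regression in \cite{gamarnik}. We need two published results.

\begin{lemma}[Minimum Modulus {\cite[Ch.~I, Thm.~11]{levin}}]\label{lem:cartan}
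Let $\phi$ be entire, with $\phi(0)=1$ and $|\phi(z)|\le M$ for $|z|\le2e$. Let $0<\xi\le1$. Outside a family of discs whose radii sum to at most $4\xi$, every $|z|\le1$ satisfies $|\phi(z)|\ge M^{-2-\ln(3e/(2\xi))}$.
\end{lemma}

\begin{lemma}[Nearest Plane Algorithm \cite{babai}]\label{lem:babai}
Given a rational lattice of rank $q$ and a rational target, one can find in polynomial time a lattice point whose distance to the target is at most $2^{q/2}$ times the minimum.
\end{lemma}

\subsection{Decoding One Sample}

Here $h(z)$ is $(1+z)^\tau$ or $e^{\tau z}$. In both cases $h_l\ge1/l!$ for $l\le t$, and $\sum_lh_lr^l\le e^{\tau r}$ for $r\ge0$.

Let $\sum_{j<n}c_{lj}z^j$ be the remainder of $z^l$ modulo the characteristic polynomial of $A$. The eigenvalues have modulus at most $a$. Newton interpolation at the eigenvalues therefore gives
\[
\sum_j|c_{lj}|\le\sum_j\binom lj a^{l-j}(1+a)^j\le(1+2a)^l .
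\]
Put $g_j(z)=\sum_lh_lc_{lj}z^l$. Then $g_j=0$ for $j\ge q$, and $g_j(z)=h_jz^j+O(z^q)$ for $j<q$. Also $\sum_j|g_j(z)|\le e^{\tau(1+2a)|z|}$. By the Cayley--Hamilton theorem,
\[
x_v=\sum_{j<q}g_j(\delta)u_j,\qquad u_j=[A^j\alpha]_v\in\mathbb Z,
\]
and $\|u\|_2\le U\triangleq q\Lambda a^q$. Put $U'=2^{q+2}U$.

Let $w\in\mathbb Z^q$ satisfy $0<\|w\|_2\le U'$, and let $i$ be its first nonzero index. Then
\[
f_w(z)\triangleq\sum_jw_jg_j(z)=w_ih_iz^i\phi(z),
\]
where $\phi$ is entire and $\phi(0)=1$. By the maximum principle, $|\phi|\le M\triangleq q!\,U'e^{2e\tau(1+2a)}$ on $|z|\le2e$.

Apply Lemma~\ref{lem:cartan} to each such $w$, with $\xi=\varepsilon/(16(2U'+1)^q)$. Let $\mathcal X$ consist of $(0,\varepsilon/2)$ and the points of $(0,1]$ in the excluded discs. Its measure is at most $\varepsilon$. For $\delta\notin\mathcal X$ and all these $w$,
\begin{equation}\label{eq:dioph}
|f_w(\delta)|\ge\zeta\triangleq\frac{(\varepsilon/2)^q}{q!}\,M^{-2-\ln(3e/(2\xi))},
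\end{equation}
and $\log(1/\zeta)$ is polynomial in the stated parameters.

Take an integer $\kappa$ with $(U'+1)/\zeta<\kappa\le4U'/\zeta$. For a suitable polynomially bounded $B$, the data provide rational numbers $\tilde x_v,\tilde g_j$ with
\[
|\tilde x_v-x_v|\le1/\kappa,\qquad|\tilde g_j-g_j(\delta)|\le1/(\kappa qU').
\]
They can be computed in polynomial time, since the bound on $\sum_j|g_j|$ controls both the derivatives and the tails of the series.

Consider the lattice of points $(w,\kappa\sum_jw_j\tilde g_j)$ with $w\in\mathbb Z^q$, and the target $(0,\kappa\tilde x_v)$. The point given by $u$ is within $U+2\le3U$ of the target. Lemma~\ref{lem:babai} returns the point given by some $u'$, within $3U2^{q/2}$ of the target. The difference of the two points has norm at most $U'$. So $w=u-u'$ satisfies $\|w\|_2\le U'$ and $\kappa|f_w(\delta)|\le U'+1$. By \eqref{eq:dioph}, $w=0$. Each sample thus yields $u$ exactly.

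\subsection{Searching the Cones}

Sample $\cD$, and use the levels and cones of Section~\ref{sec:cones}. All levels are less than $q$. Let $\beta\ge0$ be the part of $\alpha$ not yet found. By subtraction, we know $[A^j\beta]_v$ for every sampled $v$ and every $j<q$.

Suppose that $\beta\ne0$, and let $r$ be the least level in its support. By \eqref{eq:walk}, $r$ is the least $j$ for which $A^j\beta$ is nonzero somewhere on $\cD$. So the samples on $\cD$ tell us whether $\beta=0$, and otherwise they give $r$.

Let $\cC_r(v)$ be the set of vertices of level $r$ in $\cC(v)$. For $\ell(v)\le r$, \eqref{eq:walk} and \eqref{eq:tri} show that $[A^{r-\ell(v)}\beta]_v$ is positive if $\cC_r(v)$ contains a remaining source, and zero otherwise. In the first case we call $v$ \emph{positive}.

We maintain a positive vertex $u$ and a set $\cR\subseteq\cC_r(u)$ that contains all remaining sources in $\cC_r(u)$. Initially $u\in\cD$ and $\cR=\cC_r(u)$. Choose $v\in\cC(u)$ of maximal level with $|\cC_r(v)\cap\cR|>|\cR|/2$, and sample $N[v]$.
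\begin{itemize}
\item If $v$ is not positive, remove $\cC_r(v)$ from $\cR$.
\item If $v$ is positive and $\ell(v)<r$, some child $u'$ is positive. Replace $u$ by $u'$ and $\cR$ by $\cR\cap\cC_r(u')$.
\item If $v$ is positive and $\ell(v)=r$, then $v$ is a source, with amplitude $[A^0\beta]_v$.
\end{itemize}
The first two cases preserve the invariant and at least halve $|\cR|$, the second by the maximality of $v$. Each source is therefore found with at most $(d+1)(1+\log_2n)$ samples. \qed

\section{Proof of Theorem \ref{thm:noise}}\label{sec:noise}

For (b), run the strategy on the zero input with no errors. If the sampled set is not $\eta$-covering, some input $e_s$ can produce the same zero readings.

For (a), we use multiplicative reweighting, as in \cite{littlestone,clarkson}. The local equation $x=\alpha+Wx$ lets us find a vertex at which the current weights make a wrong prediction.

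\subsection{Residual and Ascent}

Let $\tilde x$ denote the readings. Once $N[u]$ is sampled, the estimate $\hat\alpha_u=\tilde x_u-[W\tilde x]_u$ is within $2\eta\le1/12$ of $\alpha_u$. So $u$ is a source exactly when $\hat\alpha_u>1/2$.

Let $\cF$ be the set of sources found so far. Let $\beta$ be the rest of $\alpha$, and put $z=H\beta$. At sampled vertices we can compute $\tilde z=\tilde x-\sum_{s\in\cF}\hat\alpha_sHe_s$, and
\begin{equation}\label{eq:res}
|\tilde z_v-z_v|\le\eta+2T\eta\le\sigma/(8T).
\end{equation}
We first sample $\cD$. If a source remains, then $\max_{v\in\cD}\tilde z_v\ge7\sigma/8$. Otherwise this maximum is at most $\sigma/8$, and we stop.

An \emph{ascent} repeats the following step $J=\lceil3T\ln(3k)\rceil$ times. At the current vertex $u$, sample $N[u]$. If $u$ is a source outside $\cF$, add it to $\cF$ and end the ascent. Otherwise move to a vertex of $N[u]$ with the largest $\tilde z$.

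\begin{lemma}[Ascent]\label{lem:ascent}
An ascent from a vertex $v$ with $z_v\ge3\sigma/4$ either finds a new source or ends at a vertex $u$ with $z_u\ge3kz_v$.
\end{lemma}

\emph{Proof:} If $\beta_u=0$, then $z_u=[Wz]_u\le\rho\max_{w\in N[u]}z_w$. We have $1/\rho\ge1+1/T$. By \eqref{eq:res}, as long as $z_u\ge3\sigma/4$, the next vertex $u'$ satisfies
\[
z_{u'}\ge\Big(1+\frac1T\Big)z_u-\frac{\sigma}{4T}\ge\Big(1+\frac2{3T}\Big)z_u\ge e^{1/(3T)}z_u .
\]
The claim follows after $J$ steps. \qed

\subsection{Reweighting}

A \emph{label} is a pair $(s,j)$ with $s\in\cN$ and $0\le j\le\lfloor\log_2\Lambda\rfloor$. The true label of a source $s$ is $(s,\lfloor\log_2\alpha_s\rfloor)$. Each of the $Z$ labels starts with weight $1/Z$. Put $\psi_v(s,j)=2^jH_{vs}$. Let $\theta(v)$ be the largest $c$ such that the labels with $\psi_v\ge c$ have total weight at least $1$, or $0$ if there is no such $c$.

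While a source remains, the algorithm performs the following iteration.
\begin{enumerate}
\item Put $\theta=\max\{\sigma,\max_v\theta(v)\}$. If $\theta>\sigma$, sample a vertex $v$ with $\theta(v)=\theta$. Otherwise let $v$ maximize $\tilde z$ on $\cD$.
\item If $\tilde z_v<7\theta/8$, set to zero the weights of all labels with $\psi_v\ge\theta$. We call this a \emph{demotion}.
\item Otherwise run an ascent from $v$. If it ends at $u$ without a new source, double the weights of all labels with $\psi_u>\theta$. We call this a \emph{promotion}.
\end{enumerate}

A demotion occurs only when $\theta>\sigma$, so it removes weight at least $1$. In that case \eqref{eq:res} gives $z_v<\theta$. The true label of a remaining source has $\psi_v\le z_v$, so it is never demoted.

In a promotion, $\theta(u)\le\theta$ implies that the doubled labels had total weight less than $1$. The ascent started from $z_v\ge3\theta/4$, so Lemma~\ref{lem:ascent} gives $z_u>2k\theta$. Some remaining source therefore has $\alpha_sH_{us}>2\theta$, and its true label has $\psi_u>\theta$. Every promotion thus doubles the true label of a remaining source whose weight was less than $1$.

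This can happen at most $\lceil\log_2Z\rceil$ times per source. Hence the number of promotions is $P\le k\lceil\log_2Z\rceil$. The total weight starts at $1$ and grows by less than $1$ in each promotion, so there are at most $P+1$ demotions. There are at most $P+k$ ascents. The algorithm therefore finds all sources after at most
\[
|\cD|+P+1+(d+1)J(P+k)
\]
samples, which is the stated bound. The residual $z$ increases strictly along an ascent, so no ascent has more than $n$ steps. Each iteration thus takes $\operatorname{poly}(Z)$ operations. \qed

\section{Conclusion}

For generic strengths and amplitudes, the number of exact adaptive samples needed to recover $k$ diffusion sources is the domination number of the network, up to an additive $O(dk\log_d(n/k))$ whose order cannot be improved. Nonadaptive designs can need linearly many samples for the same task. For steady-state diffusion with nonnegative inputs, a corresponding law holds without genericity, in polynomial time and under bounded noise, with losses that depend on the damping. Two questions remain open. One is whether the factor $T$ in the sample count of Theorem~\ref{thm:noise} can be removed in polynomial time. The other is whether heat diffusion obeys a comparable law at moderate noise levels.

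\end{document}
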